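# Finite conic reductions of semi-infinite second-order cone programs: exactness for regular polynomial data and the worst-case cost of degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a regular point, the local reduction method rewrites a semi-infinite second-order cone program (SISOCP) with finitely many implicitly defined constraints. We ask when the semi-infinite constraint can be replaced, on a whole compact set, by one finite second-order cone system that is linear in some values of the constraint function and in auxiliary variables. We assume smooth data, the linear independence constraint qualification on the index set, and that the constraint function avoids the apex of the cone at feasible points. If the data are polynomial in the index and all active indices are nondegenerate, we prove that an exact replacement exists. If the active indices are degenerate in at most $r$ directions, accuracy $\varepsilon$ is attained with $\varepsilon^{-\theta(r)-o(1)}$ linear inequalities, where $\theta(r)=\max\{r/4,\ r/2-1\}$. This exponent does not involve the dimension $\ell$ of the index set and is always below the exponent $\ell/2$ of discretization. For cones of dimension at least three it is optimal in the worst case for every $r$, even if second-order cones may be used.

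**Keywords.** semi-infinite programming; second-order cone constraints; local reduction method; extended formulation; nonnegative rank

## 1 Introduction

We consider the SISOCP

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x,t)\in\mathcal K^m\quad\text{for all }t\in T. \tag{1.1}$$

The index set $T=\{t\in\mathbb R^\ell\mid h_i(t)\ge0\ (i\in I)\}$ is nonempty and compact, $\ell\ge1$, and $I$ is finite. The second-order cone (SOC) is $\mathcal K^m=\{(z_1,\tilde z)\in\mathbb R\times\mathbb R^{m-1}\mid z_1\ge\|\tilde z\|\}$. The case $m=1$ is the classical semi-infinite program (SIP) [10]. A leading application with $m\ge3$ is Chebyshev approximation of vector-valued functions [15, 16].

The standard methods replace (1.1) by finite problems. A suitable grid of mesh $\delta$ has error $O(\delta^2)$ [20], so discretization uses about $\varepsilon^{-\ell/2}$ cones for accuracy $\varepsilon$. Okuno and Fukushima [15] instead follow the nondegenerate minimizers of the lower-level problem by implicit functions. Their reduction is exact, but it is local, it is nonlinear even when $g$ is affine in $x$, and it is unavailable at degenerate points.

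In this paper we study replacements of the form

$$A_0x+\sum_{j=1}^qA_j\,g(x,t_j)+Bz=b,\qquad z\in\mathcal K, \tag{1.2}$$

with fixed indices $t_j\in T$, constant matrices and a finite product $\mathcal K$ of SOCs. The *size* of (1.2) is $q+\dim\mathcal K$. When $g$ is affine in $x$, (1.2) is an arbitrary linear second-order cone program (SOCP) constraint with auxiliary variables.

We show that the size needed on a compact set is governed by an integer $r\in\{0,\dots,\ell\}$, which counts the directions in which the nondegeneracy condition of [15] fails. Put

$$\theta(r):=\max\{r/4,\ r/2-1\}.$$

Suppose that the data are $C^\infty$, that $T$ satisfies the linear independence constraint qualification (LICQ), and, if $m\ge2$, that $g(x,t)\ne0$ at the feasible points considered. Our results are as follows.

1. If $r=0$, and $g$ and the $h_i$ are polynomial in $t$, then one system (1.2) describes the feasible points exactly (Theorem 3.2).
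2. For any $r$, accuracy $\varepsilon$ is attained with size $\varepsilon^{-\theta(r)-o(1)}$ and with $\mathcal K$ an orthant. For $m\le3$ we can drop the condition $g\ne0$ and obtain the exponent $\theta(\ell)$ if $m=3$, and $\theta(\ell-1)$ if $m\le2$ (Theorem 4.7).
3. The exponent $\theta(r)$ for $m\ge3$ and the exponent $\theta(\ell-1)$ for $m\le2$ are optimal in the worst case. Sup-norm constraints on $\mathbb R^2$-valued polynomials approach the worst case as the degree grows (Theorem 5.4).

For example, on an interval every smooth SISOCP that avoids the apex needs size at most $\varepsilon^{-1/4-o(1)}$, against $\varepsilon^{-1/2}$ for a grid. These are existence results, and their constants depend on the problem.

Several earlier results are close to ours. Helton and Nie [9] obtained semidefinite representations from curvature conditions. Nie [14] obtained sum-of-squares certificates for a single polynomial program from nondegeneracy of its minimizers. Scheiderer [18] proved that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are SOC representable. Theorem 3.2 requires neither smoothness nor curvature of the feasible set.

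On the side of approximation, Ben-Tal and Nemirovski [2] approximated one SOC by $O(m\log(1/\varepsilon))$ linear inequalities. Fawzi proved that the $3\times3$ semidefinite cone has no exact SOC representation [5], and gave lower bounds for polyhedral approximation at fixed accuracy and growing matrix order [6]. Kwan, Sauermann and Zhao [12], extending ideas of Shitov [19], found square-root savings for random polytopes. We know of no published bound like Theorem 4.7 for general smooth semi-infinite constraints.

We rely throughout on the correspondence between lifted formulations and factorizations [21, 8]. Other borrowed ideas are credited where they are used.

Section 2 defines degeneracy and finite reductions. Section 3 treats the regular case and Section 4 the degenerate case. Section 5 proves the lower bounds, and Section 6 contains some remarks.

We write $g=(g_1,\tilde g)$, and $|s|_{\mathbb Z}$ for the distance from $s\in\mathbb R$ to $\mathbb Z$. "Smooth" means $C^\infty$. The letters $c,C$ denote positive constants that do not depend on the tolerances $\varepsilon,\tau$. A *kernel* is a real function on a product of two sets, whose elements are called rows and columns. Its *nonnegative rank* is the least $N$ for which it equals $\sum_{i=1}^Na_i(x)b_i(y)$ with $a_i,b_i\ge0$. No continuity is required of the factors.

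## 2 Degeneracy and finite reductions

The lower-level problem of (1.1) is to minimize

$$\lambda(x,t):=g_1(x,t)-\|\tilde g(x,t)\|$$

over $t\in T$. Fix a compact set $\Omega\subset\mathbb R^n$ and let

$$X_\varepsilon:=\{x\in\Omega\mid\lambda(x,t)\ge-\varepsilon\text{ for all }t\in T\},\qquad X:=X_0.$$

We suppose that $X\ne\emptyset$. An index $t$ is *active* for $x\in X$ if $\lambda(x,t)=0$.

**Definition 2.1** (Finite reduction). *Let $P$ be the set of $x\in\Omega$ for which (1.2) has a solution $z$. We call (1.2) an $\varepsilon$-reduction if $X\subseteq P\subseteq X_\varepsilon$, and an exact reduction if $P=X$.*

**Assumption 2.2.**

(a) *The functions $g$ and $h_i$ are smooth. At every $t\in T$, the gradients $\nabla h_i(t)$ with $i\in I_a(t):=\{i\mid h_i(t)=0\}$ are linearly independent.*

(b) *Either $m=1$, or $g(x,t)\ne0$ for all $(x,t)\in X\times T$.*

For $m\ge2$, part (b) says that $\tilde g\ne0$ at active indices, as in [15, Assumption 4.1(b)]. It makes $\lambda$ smooth near those indices.

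**Definition 2.3** (Degeneracy). *Let $\bar t$ be a local minimizer of a smooth function $F$ subject to $h_i\ge0$, at which LICQ holds, and let $\alpha_i$ be the Lagrange multipliers. The reduced Hessian is the Hessian at $\bar t$ of the restriction of $F$ to the manifold $\{h_i=0\ (i\in I_a(\bar t))\}$. The degeneracy of $\bar t$ is*

$$(\text{nullity of the reduced Hessian})+\#\{i\in I_a(\bar t)\mid\alpha_i=0\}.$$

*Under Assumption 2.2, the degeneracy $r$ of (1.1) on $\Omega$ is the largest degeneracy of an active index as a minimizer of $\lambda(x,\cdot)$, over all $x\in X$. It is $0$ if there are no active indices.*

The reduced Hessian equals the Hessian of the Lagrangian on the tangent space of the active constraints. Hence degeneracy zero is precisely the nondegeneracy of [15, Definition 2.1]. We always have $r\le\ell$.

To pass to a scalar constraint, let

$$Y:=\{(t,u)\in T\times\mathbb R^{m-1}\mid1-\|u\|^2\ge0\},\qquad S(x,y):=g_1(x,t)-u^\top\tilde g(x,t),$$

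where $y=(t,u)$. Then $\min_uS(x,(t,u))=\lambda(x,t)$, so $S\ge0$ on $X\times Y$. The set $Y$ inherits LICQ from $T$. We write $h_i(y)\ge0$ for all of its constraints, including the one on $u$.

**Lemma 2.4.** *Under Assumption 2.2, for $x\in X$, every zero of $S(x,\cdot)$ on $Y$ is a minimizer of degeneracy at most $r$.*

*Proof.* We may assume $m\ge2$. At a zero, $t$ is active and $u=\nu(t):=\tilde g(x,t)/\|\tilde g(x,t)\|$. There $\nabla_tS=\nabla_t\lambda$, so the constraints of $T$ keep their multipliers. The constraint on $u$ has the multiplier $\|\tilde g\|/2>0$. For $\|u\|=1$,

$$S=\lambda+\tfrac12\|\tilde g\|\,\|u-\nu(t)\|^2.$$

Hence the null vectors of the reduced Hessian of $S$ are the pairs $(v,\nu'(t)v)$, where $v$ is a null vector of the reduced Hessian of $\lambda$. □

We will often use the following *patching principle*. Suppose that a product of two compact metric spaces is covered by open sets. By the Lebesgue number lemma, both factors have finite partitions such that each product of two parts lies in one of the open sets. Factorizations on these blocks can be multiplied by the indicator functions of the parts and added.

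## 3 Exact reduction of a regular SISOCP to an SOCP

We need two elementary facts. The first is that, for $z\in[-1,1]^D$,

$$c_0+\sum_{\beta\ne0}c_\beta z^\beta=\Big(c_0-\sum_{\beta\ne0}|c_\beta|\Big)+\sum_{\beta\ne0}|c_\beta|\big(1+\operatorname{sgn}(c_\beta)z^\beta\big). \tag{3.1}$$

Thus a polynomial with $\sum_{\beta\ne0}|c_\beta|\le c_0$ is a nonnegative combination of the fixed nonnegative functions $1$ and $1\pm z^\beta$. The second is a local form of a lemma of Motzkin and Wasow [13].

**Lemma 3.1.** *Let $W_0$ be a positive definite matrix of order $D$. There are finitely many vectors $f_k$ and linear functionals $w_k$, with $w_k(W_0)>0$, such that $W=\sum_kw_k(W)f_kf_k^\top$ for every symmetric $W$.*

*Proof.* By congruence we may take $W_0$ to be the identity. Put $\kappa=D^{-2}\operatorname{tr}W$. Give the unit vector $e_i$ the weight $W_{ii}-(D-1)\kappa$, and give $e_i\pm e_j$ $(i<j)$ the weight $(\kappa\pm W_{ij})/2$. □

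**Theorem 3.2.** *Suppose that Assumption 2.2 holds, that the $h_i$ are polynomials, and that $g(x,\cdot)$ is a polynomial of degree bounded independently of $x$. If $r=0$, then (1.1) has an exact reduction on $\Omega$ in which $\mathcal K$ is a product of copies of $\mathcal K^1$ and $\mathcal K^3$.*

*Proof.* We first show that each $(\bar x,\bar y)\in X\times Y$ has a neighborhood in $X\times Y$ on which

$$S(x,y)=a(x)^\top b(y),\qquad a(x),b(y)\in\mathcal K, \tag{3.2}$$

for some such product $\mathcal K$.

Call $w(x,y)$ a *weight* if it is a polynomial in $y$ of bounded degree, with coefficients continuous in $x$, and $w(\bar x,\bar y)>0$. Expand a weight in $z=(y-\bar y)/\delta$ with $\delta$ small. Then (3.1) shows that it has finite nonnegative rank near $(\bar x,\bar y)$. This settles the case $S(\bar x,\bar y)>0$.

Suppose that $S(\bar x,\bar y)=0$, and let $I_a$ index the constraints active at $\bar y$. By Lemma 2.4, $\bar y$ is nondegenerate. Apply the implicit function theorem to the Karush–Kuhn–Tucker equations, as in [15, Proposition 2.2]. For $x$ near $\bar x$ it gives continuous $y(x)\in Y$ and $\alpha_i(x)>0$ with

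$$\nabla_yS(x,y(x))=\sum_{i\in I_a}\alpha_i(x)\nabla h_i(y(x)),\qquad h_i(y(x))=0\quad(i\in I_a).$$

Consider the augmented Lagrangian

$$L_x(y):=S(x,y)-\sum_{i\in I_a}\alpha_i(x)h_i(y)+\rho\sum_{i\in I_a}h_i(y)^2.$$

The reduced Hessian is positive definite, so $\nabla^2L_{\bar x}(\bar y)$ is positive definite for a large fixed $\rho$. Since $\nabla L_x(y(x))=0$, Taylor's formula gives

$$L_x(y)=S(x,y(x))+(y-y(x))^\top W(x,y)(y-y(x)),$$

$$W(x,y):=\int_0^1(1-s)\nabla^2L_x\big(y(x)+s(y-y(x))\big)\,ds.$$

The matrix $W$ is polynomial in $y$, of bounded degree and with continuous coefficients. Lemma 3.1 with $W_0=W(\bar x,\bar y)$ yields

$$S(x,y)=S(x,y(x))+\sum_{i\in I_a}\big(\alpha_i(x)-\rho h_i(y)\big)h_i(y)+\sum_kw_k(W(x,y))\big(f_k^\top y(x)-f_k^\top y\big)^2.$$

Here $S(x,y(x))\ge0$ on $X$ and $h_i(y)\ge0$ on $Y$. The functions $\alpha_i-\rho h_i$ and $w_k(W)$ are weights. Finally,

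$$(\xi-\zeta)^2=\tfrac12\,(1+\xi^2,\ 1-\xi^2,\ 2\xi)\cdot(1+\zeta^2,\ \zeta^2-1,\ -2\zeta) \tag{3.3}$$

is an inner product of two vectors of $\mathcal K^3$. This proves (3.2) locally, and the patching principle gives (3.2) on all of $X\times Y$.

Now consider the system

$$z\in\mathcal K,\qquad S(x,y)=z^\top b(y)\quad\text{for all }y\in Y.$$

For $x\in X$ it has the solution $z=a(x)$. Conversely, a solution implies $S(x,\cdot)\ge0$, because $\mathcal K$ is self-dual.

On $T$, a polynomial of bounded degree depends linearly on its values at finitely many fixed points $t_j\in T$. So the equations are linear in the finite-dimensional vector $((g(x,t_j))_j,z)$, and finitely many of them imply the rest. The system therefore has the form (1.2). □

In particular, if $g$ is also affine in $x$, the feasible set is compact and $\Omega$ contains it, then the constraint of (1.1) is that of a finite linear SOCP.

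## 4 Approximate reduction of a degenerate SISOCP

When $r>0$, the point $y(x)$ of the last proof becomes a graph over $r$ variables. We must then factor squared distances to a graph, and also a nonnegative function of $r$ variables whose zeros are arbitrary. Subsections 4.2 and 4.3 deal with these two tasks.

### 4.1 Approximate factorizations

Let $\operatorname{rk}_+(F,\tau)$ be the least nonnegative rank of a kernel within uniform distance $\tau$ of $F$.

**Definition 4.1.** *A kernel $F$ is free if, for each $\eta>0$, $\operatorname{rk}_+(F,\tau)\le C_\eta\tau^{-\eta}$ for $0<\tau\le1$. It has exponent $\theta\ge0$ if, for each $\eta>0$,*

$$\operatorname{rk}_+(F+\varepsilon,\tau)\le C_\eta\,\varepsilon^{-\theta}\tau^{-\eta}\qquad(0<\tau\le\varepsilon\le1). \tag{4.1}$$

Both properties are preserved by finite sums, positive multiples, substitutions in the row or column variable, and assembly from finitely many blocks. Since $\tau\le\varepsilon$, a kernel that has every exponent greater than $\theta$ has exponent $\theta$.

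A set $\mathcal G$ of smooth functions is a *bounded family* if its derivatives of each order are uniformly bounded on each compact set. We identify it with the kernel $(G,y)\mapsto G(y)$, where $y$ ranges over a compact box. A bounded family on a neighborhood of the box can be multiplied by a cutoff function. This extends it to $\mathbb R^D$ with global derivative bounds and preserves nonnegativity. By the Arzelà–Ascoli theorem, a bounded family on $\mathbb R^D$ has compact closure in the metrizable space $C^\infty(\mathbb R^D)$, so the patching principle applies to it.

**Lemma 4.2.** (a) *A family $\mathcal G$ of nonnegative functions on a box is free if $\{G^{1/q}\mid G\in\mathcal G\}$ is a bounded family for every integer $q\ge1$. This holds for every bounded family with $G\ge c>0$.*

(b) *Let $F$ be a bounded kernel with exponent $\theta$. If the kernel $w\ge c>0$ is obtained by substitution from a bounded family with a positive lower bound, then $wF$ has exponent $\theta$.*

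*Proof.* (a) Cut the box into $O(\delta^{-D})$ boxes of side at most $\delta$, with local coordinates $z\in[0,1]^D$. On each, $G^{1/q}$ is within $C\delta^q$ of a Taylor polynomial $H_0+H_1(z)$ of degree less than $q$. Here $H_0$ is the constant term, and the coefficients of $H_1$ have absolute sum at most $C_1\delta$.

If $H_0\le2qC_1\delta$, then $G\le C\delta^q$ and we approximate $G$ by zero. Otherwise we approximate it by $(H_0+H_1)^q$, to which (3.1) applies because $(1+\frac1{2q})^q<2$. Thus $\operatorname{rk}_+(\mathcal G,\tau)\le C\tau^{-D/q}$ for every $q$.

(b) Take $A\ge1+\sup w$. Then $wF+A\varepsilon=w(F+\varepsilon)+\varepsilon(A-w)$, and both $w$ and $A-w$ are free. Nonnegative rank is submultiplicative under pointwise products. □

A *copy* of $F$ is a kernel that equals $F(\pi_1(x),\pi_2(y))$ on a product set, for some maps $\pi_1,\pi_2$, and is zero elsewhere. Taking a copy does not increase $\operatorname{rk}_+(\cdot,\tau)$.

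**Lemma 4.3.** *Let $\rho>1$, let $J\ge2$ be an integer, and let $F+1/\rho$ be free. Suppose that for $0<\varepsilon\le1/\rho$,*

$$F+\varepsilon=\big(\text{a sum of }J\text{ copies of }\rho^{-1}F+\varepsilon\big)+E_\varepsilon,$$

*where $\operatorname{rk}_+(E_\varepsilon,\tau)$ satisfies the bound in (4.1). Then $F$ has exponent $\max\{\theta,\sigma\}$, where $\sigma=\log J/\log\rho$.*

*Proof.* Put $E_\varepsilon:=F+\varepsilon$ for $1/\rho<\varepsilon\le1$. Let $k\ge0$ be the least integer with $\rho^k\varepsilon>1/\rho$. Iteration writes $F+\varepsilon$ as a sum, over $0\le i\le k$, of $J^i$ copies of $\rho^{-i}E_{\rho^i\varepsilon}$.

There are at most $2J^k\le2\varepsilon^{-\sigma}$ terms. Approximate each within $\tau^{1+\sigma}/2$. The total error is at most $\tau$, and the total rank is at most

$$C_\eta\tau^{-\eta(1+\sigma)}\sum_{i=0}^kJ^i(\rho^i\varepsilon)^{-\theta}\le C_\eta\tau^{-\eta(1+\sigma)}(k+1)\,\varepsilon^{-\max\{\theta,\sigma\}}.$$

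Since $k=O(\log(1/\tau))$ and $\eta$ is arbitrary, the claim follows. □

### 4.2 Squared distance to a graph

**Proposition 4.4.** *Let $d\ge0$, and let $\phi$ range over a bounded family on $\mathbb R^d$. The kernel $(\phi(t)-\zeta)^2$, with rows $\phi$ and with columns $(t,\zeta)$ in a box, has exponent $\theta(d)$.*

The idea is to magnify $t$ by a factor $R$ and $\phi(t)-\zeta$ by $R^2$. For this, the row must know some digits of $t$, and the column must know some digits of $\nabla\phi$. We list only the *difference* of the two digit strings, and test it through a single sum of squares. Completing the square and using positivity in this way is inspired by the point–line constructions in [11, 17].

*Proof.* In Steps 1–6 we assume $d\le4$. Fix an integer $k\ge3$, and then an integer $M$ that is large in terms of $k$. Put $Q=M^{k+1}$ and $R=MQ$.

*Step 1: a periodic square.* Let $\gamma(s)=e^{-1/s}$ for $s>0$ and $\gamma(s)=0$ otherwise. Define a smooth 1-periodic function by

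$$\Phi(s)=s^2-\frac{\gamma(s^2-\frac1{16})}{\gamma(s^2-\frac1{16})+\gamma(\frac19-s^2)}\Big(s^2-\frac1{32}\Big)\qquad(|s|\le\tfrac12).$$

Then $\min\{|s|_{\mathbb Z}^2,\frac1{32}\}\le\Phi(s)\le\frac19$. The function $H(s):=s^2-\Phi(s)$ vanishes for $|s|\le\frac14$ and is positive elsewhere on $\mathbb R$. Near $\pm\frac14$ it is a smooth positive multiple of $\gamma(s^2-\frac1{16})$. Hence every root $H^{1/q}$ is smooth.

*Step 2: a self-similar kernel.* Let $\mathcal D_j=[0,1)^d\cap M^{-j}\mathbb Z^d$. A column consists of $\zeta\in[0,1)$ and an expansion

$$t=\sum_{j=1}^kQ^{1-j}t_j\in[0,1)^d,\qquad t_j\in\mathcal D_j\ \ (j<k),\qquad t_k\in[0,1)^d.$$

A row consists of a smooth function $\psi$ on $\mathbb R^d$ and an expansion

$$\nabla\psi(0)=M^{-1}\sum_{j=1}^kQ^{j-1}p_j,\qquad p_1\in[0,1)^d,\qquad p_j\in\mathcal D_{k+1-j}\ \ (j>1).$$

We require $|\partial^\beta\psi|\le C_{|\beta|}$ for $|\beta|\ge2$. Here $C_2=1/(4MR)$, and $C_3,C_4,\dots$ are global derivative bounds for the given family after a cutoff. Put $\vartheta=\psi(t)-\zeta$ and $F=\Phi(\vartheta)$. We will apply Lemma 4.3 to $F$ with $\rho=R^4$.

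Let $\mathbf p=M(p_1,\dots,p_k)$ and $\mathbf t=M(t_1,\dots,t_k)$, which lie in $[0,M)^{dk}$. Consider

$$\nabla\psi(0)^\top t=M^{-1}\sum_{i,j}Q^{i-j}p_i^\top t_j.$$

A term with $i>j$ lies in $M^{(k+2)(i-j-1)}\mathbb Z\subseteq\mathbb Z$. The terms with $i<j$ add up to at most $4k^2/R$. Therefore

$$\vartheta\equiv\psi(0)-\zeta+M^{-3}\mathbf p^\top\mathbf t+O_k(M^{-4})\pmod1. \tag{4.2}$$

*Step 3: magnification.* Split $\mathbf p=u+p^*$ and $\mathbf t=v+t^*$ into integer and fractional parts, each consisting of $k$ blocks. Note that $t_1^*=p_k^*=0$.

Put $t_j'=t_{j+1}^*$ for $j\le k-2$, and write

$$t_k^*=t'_{k-1}+(w+t_k')/Q,\qquad t'_{k-1}\in\mathcal D_{k-1},\quad w\in\{0,\dots,M^2-1\}^d,\quad t_k'\in[0,1)^d.$$

Then $t'=\sum_jQ^{1-j}t_j'$ is again a column expansion, and

$$t=e(v,w)+t'/R,\qquad e(v,w):=M^{-1}\Big(\sum_{j=1}^kQ^{1-j}v_j+Q^{-k}w\Big)\in[0,1]^d.$$

Next take a row and any $e\in[0,1]^d$. Put $p'_{j+1}=p_j^*$ for $2\le j\le k-1$, and let $p_2'$ be $p_1^*$ rounded down to $\mathcal D_{k-1}$. Define $z\in\mathbb Z^d$ and $p_1'\in[0,1)^d$ by

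$$z+p_1'=Q(p_1^*-p_2')+MR\big(\nabla\psi(e)-\nabla\psi(0)\big).$$

The choice of $C_2$ gives $z\in\{-1,\dots,M^2\}^d$. Substitution shows that

$$R\nabla\psi(e)=c(u,z)+M^{-1}\sum_{j=1}^kQ^{j-1}p_j',\qquad c(u,z):=M^{-1}\Big(z+\sum_{j=1}^kQ^ju_j\Big).$$

Hence

$$\psi'(s):=R^2\psi(e+s/R)-c(u,z)^\top s \tag{4.3}$$

is again a row, because derivatives of order $j\ge2$ are multiplied by $R^{2-j}$.

*Step 4: the copies.* A *label* is a tuple $\mu=(h,w,z,\bar p,\bar t,\bar\omega_1,\bar\omega_2)$. Here $h\in\{1-M,\dots,M-1\}^{dk}$, and $w,z$ range as above. The vectors $\bar p,\bar t\in[0,1)^{dk}$ have entries in $\frac1{8k}\mathbb Z$, and $\bar\omega_1,\bar\omega_2\in[0,1)\cap M^{-4}\mathbb Z$. We keep only the labels with

$$|\bar\omega_1-\bar\omega_2|_{\mathbb Z}\le\tfrac18M^{-3}. \tag{4.4}$$

Their number is $O_k(M^{dk+4d+8})$, which is at most $J:=M^{dk+25}$.

Given a label, put $\tilde h=h+\bar p-\bar t$ and

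$$\omega_1=\psi(0)+\frac{\|\mathbf p-\tilde h\|^2}{2M^3},\qquad\omega_2=\zeta-\frac{\|\mathbf t\|^2+2\tilde h^\top\mathbf t}{2M^3}.$$

All roundings below are downward, to the grids just specified.

- A row *accepts* $\mu$ if $u-h\in\{0,\dots,M-1\}^{dk}$, Step 3 with $e=e(u-h,w)$ produces the given $z$, and $\bar p,\bar\omega_1$ are the roundings of $p^*$ and $\omega_1\bmod1$. We then map it to the row (4.3).
- A column *accepts* $\mu$ if Step 3 produces the given $w$, and $\bar t,\bar\omega_2$ are the roundings of $t^*$ and $\omega_2\bmod1$. We then map it to the column $(t',\zeta')$, where $\zeta'\equiv R^2\zeta-c(v+h,z)^\top t'\pmod 1$.

Each label thus defines a copy of $R^{-4}F+\varepsilon$. Write $\vartheta_\mu=\psi'(t')-\zeta'$. For a given row and column, the entry $h$ determines the rest of a commonly accepted label. So there are at most $M^{dk}$ such labels. If $h=u-v$, then $\vartheta_\mu\equiv R^2\vartheta\pmod1$.

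We claim that *if $|\vartheta|_{\mathbb Z}\le\frac1{16}M^{-3}$, then exactly one label is commonly accepted, and it has $h=u-v$.* Take any $h$ with $u-h\in\{0,\dots,M-1\}^{dk}$, and complete it to a tuple by the acceptance rules. By (4.2),

$$\bar\omega_1-\bar\omega_2\equiv\vartheta+\Delta+O_k(M^{-4})\pmod 1,\qquad\Delta:=\frac{\|\mathbf p-\mathbf t-\tilde h\|^2}{2M^3}\le\frac{2k}M.$$

For large $M$, the error term is at most $\frac1{32}M^{-3}$ in absolute value, and $\Delta\le\frac14$. The vector $\mathbf p-\mathbf t-\tilde h$ is within distance $\frac14$ of the integer vector $u-v-h$. If $h=u-v$, then $\Delta\le\frac1{32}M^{-3}$ and (4.4) holds. Otherwise $\Delta\ge\frac9{32}M^{-3}$ and (4.4) fails. This proves the claim.

*Step 5: the remainder.* For $\varepsilon\le R^{-4}$ let

$$E_\varepsilon=\Phi(\vartheta)+\varepsilon-\sum_\mu\big(R^{-4}\Phi(\vartheta_\mu)+\varepsilon\big), \tag{4.5}$$

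where the sum is over the commonly accepted labels.

Partition the columns into finitely many classes on which $v$, $w$ and the set of accepted labels are constant. Refine the partition so that each class lies in a box of the $(t,\zeta)$-space on which $\vartheta$ varies by at most $\frac1{32}M^{-3}$, for every row.

For a fixed row and class, the labels in (4.5) are fixed and $t'=R(t-e(v,w))$. So the formula (4.5) defines a smooth function on the whole box. These functions form a bounded family as the row and $\varepsilon$ vary. At least one of two cases occurs.

- $|\vartheta|_{\mathbb Z}\le\frac1{16}M^{-3}$ on the box. Shift $\vartheta$ by an integer so that it is near zero. By the claim, $E_\varepsilon=R^{-4}H(R^2\vartheta)$ on the class.
- $|\vartheta|_{\mathbb Z}\ge\frac1{32}M^{-3}$ on the box. Since $d\le4$, on the whole box we have
$$E_\varepsilon\ge2^{-10}M^{-6}-2M^{dk}R^{-4}\ge2^{-10}M^{-6}-2M^{-8}\ge2^{-11}M^{-6}.$$

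Lemma 4.2(a) applies in both cases, so $E_\varepsilon$ is free, uniformly in $\varepsilon$. It also shows that $F+R^{-4}$ is free. By Lemma 4.3, $F$ has exponent $(dk+25)/(4k+8)$.

*Step 6: the original kernel.* Cover the range of $t$ by finitely many cubes $t^0+[0,Q^{1-k})^d$. Each $s\in[0,Q^{1-k})^d$ has a column expansion whose first $k-1$ blocks vanish. For a small constant $\kappa>0$,

$$\psi(s)=\kappa\phi(t^0+s)+\frac1{2M}\sum_is_i$$

is a row with $p_2=\dots=p_k=0$. Replace $\zeta$ by $\kappa\zeta+\frac1{2M}\sum_is_i$ modulo 1. Then $F=\kappa^2(\phi(t^0+s)-\zeta)^2$. Letting $k\to\infty$ gives the exponent $d/4$.

*Step 7: the case $d>4$.* Write $t=(t',t'')$ with $t'\in\mathbb R^4$, and let $G=(\phi(t)-\zeta)^2$. Let $\hat G=\sum_\nu L_\nu(t'')G(t',\nu,\zeta)$ be the piecewise multilinear interpolant in $t''$ on a grid of mesh $\delta$. Thus $L_\nu\ge0$ and $\sum_\nu L_\nu=1$.

Interpolation reproduces functions that are affine in $t''$. Hence, after each cell is rescaled to the unit cube, $\delta^{-2}(G-\hat G)$ lies in a bounded family independent of $\delta$. Take $\delta$ to be of order $\sqrt\varepsilon$ and so small that $|G-\hat G|\le\varepsilon/2$. Then

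$$G+2\varepsilon=\sum_\nu L_\nu(t'')\big(G(t',\nu,\zeta)+\varepsilon\big)+\varepsilon\Big(1+\frac{G-\hat G}\varepsilon\Big).$$

Apply the case $d=4$ at each of the $O(\varepsilon^{-(d-4)/2})$ nodes, and apply Lemma 4.2(a) to the last term on each cell. The resulting exponent is $(d-4)/2+1=\theta(d)$. □

### 4.3 Nonnegative smooth functions

We first split off the nondegenerate directions.

**Lemma 4.5.** *Let $0\le d\le D$, and suppose that every bounded family of nonnegative functions on $\mathbb R^d$ has exponent $\theta(d)$. Let $\mathcal G$ be a bounded family of nonnegative functions on $\mathbb R^D$. If $G_0\in\mathcal G$, $G_0(y_0)=0$ and $\nabla^2G_0(y_0)$ has nullity at most $d$, then $\mathcal G$ has exponent $\theta(d)$ on a neighborhood of $(G_0,y_0)$.*

*Proof.* We may assume $d<D$. The Hessian is positive semidefinite, so we can split the coordinates as $y=(t,\zeta)\in\mathbb R^d\times\mathbb R^{D-d}$ with $\nabla^2_{\zeta\zeta}G_0(y_0)$ positive definite.

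For $(G,t)$ near $(G_0,t_0)$, the equation $\nabla_\zeta G=0$ has a unique solution $\zeta=\phi_G(t)$ near $\zeta_0$, and it is continuous in $(G,t)$. Differentiating the equation shows that the $\phi_G$ form a bounded family. As in Section 3, Taylor's formula and Lemma 3.1 give

$$G(t,\zeta)=G(t,\phi_G(t))+\sum_kw_{k,G}(t,\zeta)\big(f_k^\top\phi_G(t)-f_k^\top\zeta\big)^2.$$

On a smaller neighborhood, the $w_{k,G}$ form bounded families with a positive lower bound. The first term is covered by the hypothesis, and the others by Proposition 4.4 and Lemma 4.2(b). □

The next proposition makes no assumption on the zeros. Its proof combines the rescaling of Fefferman and Phong [7] with the sharing of one factorization among separated pieces, an idea found in [19, 12].

**Proposition 4.6.** *For $D\ge1$, every bounded family of nonnegative functions on $\mathbb R^D$ has exponent $\theta(D-1)$.*

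*Proof.* We use induction on $D$ and write $\theta=\theta(D-1)$. The hypothesis of Lemma 4.5 holds for $d=D-1$: trivially if $d=0$, and by induction otherwise.

We may take the box to be $[0,1]^D$. Say that a family has *order $j$* if $\max_{|\beta|\le j}|\partial^\beta G(y)|\ge c>0$ for all of its members and all $y$ in the box. This property passes to the closure of the family.

*Step 1: order 3.* If a nonnegative function and its Hessian vanish at a point, so do its first and third derivatives. Thus at each $(G_0,y_0)$, either $G_0(y_0)>0$ or the Hessian is nonzero. Lemmas 4.2 and 4.5 and the patching principle give exponent $\theta$.

In Steps 2 and 3, we fix $j\ge4$ and assume that all families of order $j-1$ have exponent $\theta$.

*Step 2: every bounded nonnegative family has exponent $\max\{\theta,D/j\}$.* After a cutoff, the family is contained in the set $\mathcal G^*$ of all smooth $G\ge0$ with

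$$|\partial^\beta G|\le C_{|\beta|}\ \text{ on }\mathbb R^D\quad(|\beta|\ge j),\qquad|\partial^\beta G|\le A\ \text{ on }[0,1]^D\quad(|\beta|<j),$$

for suitable constants. Partition the unit cube into cubes $V$ with side $\delta$ and lowest corner $y_V$, where $1/\delta\ge2$ is an integer. Put $G_V(z)=\delta^{-j}G(y_V+\delta z)$.

Call $V$ *flat* for $G$ if $\max_{|\beta|<j}|\partial^\beta G_V(z)|\le1$ for some $z\in[0,1]^D$. Choose $A$ large in terms of $C_j$, $j$ and $D$. Then Taylor's theorem gives $G_V\in\mathcal G^*$ whenever $V$ is flat. For fixed $\delta$, the functions $G_V$ with $V$ not flat form a bounded family of order $j-1$.

On $V$ we have $G+\varepsilon=\delta^jG_V+\varepsilon$. For each $V$, the rows for which $V$ is flat therefore give one copy of $\delta^j\mathcal G^*+\varepsilon$. The other blocks form a remainder that satisfies the bound in (4.1). Lemma 4.3 applies with $\rho=\delta^{-j}$ and $J=\delta^{-D}$.

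*Step 3: families of order $j$ have exponent $\theta$.* By patching, it suffices to work near a point $(G_0,y_0)$. If a derivative of order less than $j$ is nonzero there, the assumption on order $j-1$ applies. Otherwise some directional derivative of order $j$ is nonzero. After an affine change of variables, we may then assume

$$|\partial_D^jG|\ge c>0\quad\text{on }[0,1]^D.$$

Add this condition to the definition of $\mathcal G^*$. It is inherited by each $G_V$.

Let $V$ be flat, and let $V'=V+\nu\delta e_D$ be another cube of the partition. Nonnegativity and Taylor's theorem give, for $z\in[0,1]^D$,

$$G_{V'}(z)=|G_V(z+\nu e_D)|\ge\frac{c|\nu|^j}{j!}-A\sum_{i<j}|\nu|^i\ge A+2\qquad\text{if }|\nu|\ge L.$$

The integer $L\ge2$ does not depend on $\delta$. Such a cube $V'$ is not flat, and $G_{V'}-G_V\ge2$.

Put two cubes in the same group if they differ by an integer multiple of $L\delta e_D$. There are at most $L\delta^{1-D}$ groups, and each contains at most one flat cube for a given $G$.

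We use one copy per group. Its rows are the $G$ that have a flat cube $V$ in the group, and they are mapped to $G_V$. Its columns are all points in the cubes of the group, and they are mapped to their local coordinates $z$. On a cube $V'$, the remainder is

- zero, if $V'$ is flat;
- $\delta^j(G_{V'}-G_V)$, which is free, if another cube $V$ of the group is flat;
- $\delta^jG_{V'}+\varepsilon$, with $G_{V'}$ in a family of order $j-1$, if the group has no flat cube.

Lemma 4.3 applies with $\rho=\delta^{-j}$ and $J=L\delta^{1-D}$. As $\delta\to0$, $\log J/\log\rho$ tends to $(D-1)/j\le\theta$. This proves Step 3.

By Steps 1 and 3, families of every finite order have exponent $\theta$. Hence Step 2 holds for all $j\ge4$, and we let $j\to\infty$. □

### 4.4 Size of the reduction

**Theorem 4.7.** *Suppose that Assumption 2.2(a) holds. Let $\theta$ be given by any applicable one of the following cases:*

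(a) *$\theta=\theta(r)$, if Assumption 2.2(b) holds and $r$ is the degeneracy on $\Omega$;*

(b) *$\theta=\theta(\ell)$, if $m=3$;*

(c) *$\theta=\theta(\ell-1)$, if $m\le2$.*

*Then for each $\eta>0$ there is a constant $C$ such that, for every $\varepsilon\in(0,1]$, (1.1) has an $\varepsilon$-reduction on $\Omega$ of size at most $C\varepsilon^{-\theta-\eta}$ in which $\mathcal K$ is a nonnegative orthant.*

*Proof.* We first show that $S$ has exponent $\theta$. Near $\bar y\in Y$, LICQ lets us use the active $h_i$ as some of the coordinates. Substituting $h_i=s_i^2$ gives a smooth map $\chi$ from a neighborhood of $0\in\mathbb R^{\ell+m-1}$ into $Y$. It maps neighborhoods of $0$ onto neighborhoods of $\bar y$ in $Y$. After a cutoff, the functions $S(x,\chi(\cdot))$, $x\in X$, form a bounded nonnegative family that depends continuously on $x$.

Consider case (a). If $S(\bar x,\bar y)>0$, Lemma 4.2 applies near this point. If $S(\bar x,\bar y)=0$, the Hessian of $S(\bar x,\chi(\cdot))$ at $0$ is the direct sum of $\operatorname{diag}(2\alpha_i)$ and the reduced Hessian. Its nullity is at most $r$ by Lemma 2.4. So Lemma 4.5 applies with $d=r$; its hypothesis is trivial for $r=0$ and follows from Proposition 4.6 otherwise. Patching gives exponent $\theta(r)$ on $X\times Y$.

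In cases (b) and (c), replace $Y$ by its subset $\|u\|=1$ if $m\ge2$. This does not change $\min_yS$. The same substitution now gives parametrizations with $\ell+1$ and $\ell$ variables, respectively, and Proposition 4.6 applies directly.

We next construct the reduction. We may assume that $\varepsilon$ is small. Put $\tau=\varepsilon^{\theta+3}$, and let $\eta'>0$ be small. The set $T$ is a finite union of smooth images of cubes. Piecewise Lagrange interpolation of high fixed degree on these cubes gives $q\le C\tau^{-\eta'}$ points $t_j\in T$ and functions $L_j$ with

$$\Big\|g(x,t)-\sum_{j=1}^qL_j(t)g(x,t_j)\Big\|\le\tau\qquad\text{on }\Omega\times T.$$

Let $\hat S$ be $S$ with $g$ replaced by this interpolant, so that $|\hat S-S|\le2\tau$. By (4.1), on $X\times Y$ we have

$$\hat S+\varepsilon=\sum_{i=1}^Na_ib_i+E,\qquad a_i,b_i\ge0,\qquad N\le C\varepsilon^{-\theta}\tau^{-\eta'},\qquad|E|\le3\tau.$$

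The ordinary rank $N'$ of $E$ is at most $N+mq+1$. Choose $N'$ columns of $E$ whose determinant, in a basis of the column space, has absolute value at least half the supremum. Cramer's rule gives

$$E(x,y)=\sum_{i=1}^{N'}u_i(x)v_i(y),\qquad|u_i|\le\sup|E|,\qquad|v_i|\le2. \tag{4.6}$$

It follows that

$$E+6N'\tau=\tfrac12\sum_{i=1}^{N'}\big[(3\tau+u_i)(2+v_i)+(3\tau-u_i)(2-v_i)\big].$$

For small $\eta'$ and $\varepsilon$ we have $6N'\tau\le\varepsilon$. Hence $\hat S+2\varepsilon=\hat a(x)^\top\hat b(y)$ exactly on $X\times Y$, with nonnegative vectors of length $N+2N'+1$. Consider the system

$$z\ge0,\qquad\hat S(x,y)+2\varepsilon=z^\top\hat b(y)\quad\text{for all }y\in Y.$$

Its equations are affine in $((g(x,t_j))_j,z)$, so it is equivalent to a system (1.2). It is solvable for $x\in X$. If it is solvable for $x\in\Omega$, then $S(x,\cdot)\ge-2\varepsilon-2\tau\ge-3\varepsilon$. Taking $\eta'\le\eta/(\theta+3)$ and replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

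**Corollary 4.8.** *Let $X\subset\mathbb R^n$, $n\ge2$, be compact, convex and semialgebraic, with $0$ in its interior. For all $\eta>0$ and $\varepsilon\in(0,1]$, some set between $X$ and $(1+\varepsilon)X$ is the projection of a polyhedron with at most $C_{X,\eta}\,\varepsilon^{-\theta(n-2)-\eta}$ facets.*

*Proof.* Let $T$ be the boundary of the polar of $X$, and put $S(x,t)=1-x^\top t$. The uniformization theorem [3, Theorem 0.1] states that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. So $T$ is a smooth image of a compact manifold of dimension $n-1$. By Proposition 4.6, $S$ has exponent $\theta(n-2)$. Since $S$ has finite rank, the last part of the preceding proof applies with $\hat S=S$. □

## 5 Lower bounds

Let $d\ge1$. We study kernels with rows $(p,\xi)\in[0,1]^d\times[0,1]$ and columns $(t,\zeta)\in[0,1]^d\times[-1,d+1]$, and we write

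$$s:=\xi+p^\top t-\zeta.$$

Let $a,b\ge0$ be bounded measurable functions of compact support on $[0,1]^d\times\mathbb R$. For $\sigma\ge0$, let $\nu_\sigma$ be the measure in the variables $(p,t,\xi)$ with density $a(p,\xi)b(t,\zeta)$, where $\zeta=\xi+p^\top t-\sigma$. Denote its mass by $Z_{a,b}(\sigma)$, and put

$$\bar b(p,\xi)=\int b(t,\xi+p^\top t-\sigma)\,dt,\qquad\bar a(t,\zeta)=\int a(p,\zeta+\sigma-p^\top t)\,dp,\qquad\Lambda=\frac{ab}{\bar a\bar b}.$$

The ratio $\Lambda$ is defined $\nu_\sigma$-almost everywhere.

The next proof starts from an $L^2$ incidence estimate of the kind used in [4]. It passes to higher dimensions by an analogue of the direct-sum argument in [1].

**Lemma 5.1.** *For every $\Gamma>0$,*

$$\nu_\sigma(\Lambda\le\Gamma^d)\le d\,\big(Z_{a,b}(0)+8\sqrt{\sigma\Gamma}\,Z_{a,b}(\sigma)\big).$$

*Proof.* First let $d=1$. Taking Fourier transforms in the last variable gives

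$$Z_{a,b}(\sigma)=\int e^{-2\pi i\omega\sigma}\iint\overline{\hat a(p,\omega)}\,\hat b(t,\omega)\,e^{2\pi i\omega pt}\,dp\,dt\,d\omega.$$

By Plancherel's theorem, the inner double integral has modulus at most $|\omega|^{-1/2}\|\hat a(\cdot,\omega)\|_2\|\hat b(\cdot,\omega)\|_2$. Also $|e^{-2\pi i\omega\sigma}-1|\le4\sqrt{|\omega|\sigma}$. Hence

$$Z_{a,b}(\sigma)\le Z_{a,b}(0)+4\sqrt\sigma\,\|a\|_2\|b\|_2. \tag{5.1}$$

For $k\in\mathbb Z$, let $a^k$ be $a$ restricted to $\{2^k\le a/\bar b<2^{k+1}\}$, and let $b^k$ be $b$ restricted to $\{b/\bar a\le2^{-k}\Gamma\}$. Then

$$\nu_\sigma(\Lambda\le\Gamma)\le\sum_kZ_{a^k,b^k}(\sigma),\qquad\sum_kZ_{a^k,b^k}(0)\le Z_{a,b}(0).$$

Since $\int a\bar b=\int\bar ab=Z_{a,b}(\sigma)$, we also have

$$\sum_k2^{-k}\|a^k\|_2^2\le2Z_{a,b}(\sigma),\qquad\sum_k2^k\|b^k\|_2^2\le2\Gamma Z_{a,b}(\sigma).$$

Applying (5.1) to each pair $(a^k,b^k)$ and using the Cauchy–Schwarz inequality proves the case $d=1$.

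For general $d$ and $0\le j\le d$, put $\xi_j=\xi+\sum_{i>j}p_it_i$. Define two functions of $(p_{\le j},t_{>j},\xi_j)$ by

$$a_j=\int a\Big(p,\ \xi_j-\sum_{i>j}p_it_i\Big)dp_{>j},\qquad b_j=\int b\Big(t,\ \xi_j+\sum_{i\le j}p_it_i-\sigma\Big)dt_{\le j}.$$

Then $a_d=a$, $a_0=\bar a$, $b_0=b$ and $b_d=\bar b$. Therefore

$$\Lambda=\prod_{j=1}^d\Lambda_j,\qquad\Lambda_j:=\frac{a_jb_{j-1}}{a_{j-1}b_j}.$$

The marginal of $\nu_\sigma$ in $(p_{\le j},t_{\ge j},\xi_j)$ has density $a_jb_{j-1}$, and $\xi_{j-1}=\xi_j+p_jt_j$. For fixed $(p_{<j},t_{>j})$, this is the one-dimensional situation in the variables $(p_j,t_j,\xi_j)$, with ratio $\Lambda_j$. Integrating the one-dimensional bound over $(p_{<j},t_{>j})$ gives

$$\nu_\sigma(\Lambda_j\le\Gamma)\le Z_{a,b}(0)+8\sqrt{\sigma\Gamma}\,Z_{a,b}(\sigma).$$

Finally, $\Lambda\le\Gamma^d$ implies $\Lambda_j\le\Gamma$ for some $j$. □

**Proposition 5.2.** *For sufficiently small $\varepsilon$, every kernel $W$ with $\frac12s^2-\varepsilon\le W\le s^2+\varepsilon$ has nonnegative rank at least $c\,\varepsilon^{-\theta(d)}$, where $c$ depends only on $d$.*

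*Proof.* Let $W=\sum_{i=1}^Na_ib_i$ with $a_i,b_i\ge0$. Round the rows and columns to a fine grid. This makes the factors step functions, at the price of replacing $\varepsilon$ by $2\varepsilon$ in the hypothesis. Extend the factors by zero in their last variable.

Put $\sigma^2=32d\varepsilon\le1$, $Z_i=Z_{a_i,b_i}(\sigma)$ and $Z=\sum_iZ_i$. The hypothesis gives

$$Z\ge8d\varepsilon,\qquad\sum_iZ_{a_i,b_i}(0)\le2\varepsilon,\qquad a_ib_i\le8Z\quad\text{where }s=\sigma.$$

Give $(i,p,t,\xi)$ the probability density $a_ib_i/Z$ on $s=\sigma$. Let $\Gamma=1/((32d)^2\sigma)$. Summing Lemma 5.1 over $i$ shows that $\Lambda=a_ib_i/(\bar a_i\bar b_i)$ exceeds $\Gamma^d$ with probability at least $\frac12$.

The marginal densities of $(i,p,\xi)$, $(i,t,\zeta)$ and $i$ are $a_i\bar b_i/Z$, $\bar a_ib_i/Z$ and $Z_i/Z$. Moreover, $\sum_i\|a_i\|_1\|b_i\|_1=\int W\le C$. Integrating these densities shows that each of the events

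$$a_i\bar b_i<\frac{\kappa Z}N,\qquad\bar a_ib_i<\frac{\kappa Z}N,$$

$$\bar b_i<\frac{\kappa Z_i}{\|a_i\|_1},\qquad\bar a_i<\frac{\kappa Z_i}{\|b_i\|_1},\qquad Z_i<\frac{\kappa Z}N,\qquad Z_i<\kappa Z\|a_i\|_1\|b_i\|_1$$

has probability at most $C\kappa$. For a small constant $\kappa$, there is thus a point at which $\Lambda>\Gamma^d$ and none of the six events occurs.

At this point, the failure of the first two events gives $\Lambda\le64N^2/\kappa^2$. The failure of the last four gives

$$\Lambda\le\frac{8Z\|a_i\|_1\|b_i\|_1}{\kappa^2Z_i^2}\le\frac{8N}{\kappa^4Z}.$$

Hence $c\,\varepsilon^{-d/2}\le\min\{N^2,N/\varepsilon\}$, which is the assertion. □

**Lemma 5.3.** *Let $g$ be smooth and affine in $x$, let $\Omega$ be a box, and let $0<\varepsilon\le1$. If there is an $\varepsilon$-reduction of size at most $N$, where $N\ge1$, then some kernel $W$ on $X\times Y$ with $S\le W\le S+C\varepsilon$ has nonnegative rank at most $CN\log(2N/\varepsilon)$.*

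*Proof.* Add the inequalities defining $\Omega$ to the system, and rewrite it with $O(N)$ cones $\mathcal K^1$ and $\mathcal K^3$ as in [2]. If a block of $z$ lies on the boundary of its cone for all solutions, then by convexity it is zero or lies in a fixed ray. Delete such a block or replace its cone by $\mathcal K^1$. Averaging solutions now gives one with $z$ in the interior of $\mathcal K$.

The affine function $S(\cdot,y)+\varepsilon$ is nonnegative on all solutions. By conic duality, it equals $b_0(y)+z^\top b(y)$ on them, for some $b_0(y)\ge0$ and $b(y)\in\mathcal K$. Choose a solution $z(x)$ for each $x\in X$.

Identify $\mathcal K^3$ with the $2\times2$ positive semidefinite cone. Each such block then contributes four kernels $(v(x)^\top w(y))^2$ with $v,w\in\mathbb R^2$, each at most $\sup S+1$. By the argument for (4.6), we may assume $\|v\|,\|w\|\le C$.

By [2], for $0<\sigma\le\frac12$ some set between the unit disc and its dilate by $1+\sigma$ is the projection of a polyhedron with $O(\log(1/\sigma))$ inequalities. By linear programming duality, the kernel $1+\sigma+\cos(\omega_1-\omega_2)$ has nonnegative rank $O(\log(1/\sigma))$. The double-angle formula gives the same bound for $(v^\top w)^2+\frac\sigma2\|v\|^2\|w\|^2$. Replace each square by this kernel, with $\sigma=\varepsilon/(2N)$. □

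**Theorem 5.4.** *In each of the following cases, $g$ is affine in $x$ and polynomial in $t$, the sets $T$ and $\Omega$ are boxes, and every $\varepsilon$-reduction has size at least $c\,\varepsilon^{-\theta}/\log(1/\varepsilon)$ for all small $\varepsilon>0$. In particular, there is no exact reduction.*

(a) *For $m\ge3$ and $1\le r\le\ell$: a problem that satisfies Assumption 2.2 and has degeneracy at most $r$, with $\theta=\theta(r)$.*

(b) *For $m\le2$ and $\ell\ge2$: a problem with $\theta=\theta(\ell-1)$.*

(c) *The Chebyshev constraint $\|\pi(t)\|\le1$ for all $t\in[0,1]^\ell$, on polynomials $\pi:\mathbb R^\ell\to\mathbb R^2$ of degree at most $k$, where $k\ge2$ and $\Omega$ contains all feasible coefficient vectors, with $\theta=\frac{k-1}{k+1}\theta(\ell)$.*

*Proof.* In each case we restrict and rescale the kernel $W$ of Lemma 5.3 and apply Proposition 5.2. This yields $N\log(2N/\varepsilon)\ge c\,\varepsilon^{-\theta}$, which implies the stated bound.

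(a) Let $T=[0,1]^\ell$, and write $t=(t',t'')$ with $t'\in\mathbb R^r$. Let $x\in\Omega=[-2,2]^n$ list the coefficients of an affine function $a(t')$ and a quadratic function $q(t')$. Put

$$Q=q(t')+\sum_it_i'',\qquad g=(1+Q,\ 1-Q,\ 2a,\ 0,\dots,0).$$

Then $g\ne0$, and feasibility means $q\ge a^2$ on $[0,1]^r$. At an active index we have $t''=0$, and the $\ell-r$ constraints $t_i''\ge0$ have the multiplier $2/(1+Q)>0$. So the degeneracy is at most $r$.

Restrict to $a=\xi+p^\top t'$, $q=a^2$, $t''=0$ and $u=(1-\zeta^2,2\zeta,0,\dots,0)/(1+\zeta^2)$. By (3.3), $S=2s^2/(1+\zeta^2)$. Proposition 5.2 applies to $\frac12(1+\zeta^2)W$, with $d=r$ and tolerance $C\varepsilon$.

(b) Let $T=[0,1]^{\ell-1}\times[-1,\ell]$ and $\tilde g=0$, and let $g_1$ be a general quadratic with coefficients in $[-2,2]$. Restrict to $g_1=s^2$, where $d=\ell-1$ and $\zeta$ is the last coordinate of the index.

(c) Here $g=(1,\pi)$. Identify $\mathbb R^2$ with $\mathbb C$, and let $a=\xi+p^\top t$ and $\sigma=c_0\varepsilon^{1/(k+1)}$ with $c_0$ small. The Taylor polynomial $\sum_{j\le k}(i\sigma a)^j/j!$ is within $\varepsilon$ of $e^{i\sigma a}$ on $T$. Dividing it by $1+\varepsilon$ gives a feasible $\pi$.

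For $u=e^{i\sigma\zeta}$ we obtain $S=1-\cos(\sigma s)+O(\varepsilon)$. For small $\sigma$, the quantity $2\sigma^{-2}(1-\cos(\sigma s))$ lies between $\frac12s^2$ and $s^2$. Proposition 5.2 therefore applies to $2\sigma^{-2}W$, with $d=\ell$ and tolerance $C\varepsilon^{(k-1)/(k+1)}$. □

## 6 Concluding Remarks

Under Assumption 2.2, the nondegeneracy condition behind the local reduction method has a global consequence. For data polynomial in the index, it makes the SISOCP exactly equivalent, on a compact set, to a problem with finitely many SOC constraints and no implicit functions. One degenerate direction can already destroy this equivalence. With $r$ degenerate directions and $m\ge3$, the worst-case size exponent for smooth data is exactly $\max\{r/4,\ r/2-1\}$.

Two questions remain open. We have not determined the worst-case exponent when $m\ge4$ and $g$ reaches the apex. Also, our proofs use compactness and very large digit bases, so they give neither practical constants nor an efficient procedure for computing the reductions.
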